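# Nonparametric Regression in Time Series with Mutually Dependent Errors in the Response and the Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate $E(Y^k\mid X=x)$ at a point from a mixing time series whose scalar covariate and response both carry additive errors. The two errors may depend on each other. Their joint law is known, the response error has an exponential moment, and the joint characteristic function decays with order $\gamma\ge 1/2$ near the covariate axis. For Hölder smoothness $s$ and responses with an exponential moment, the minimax rate is shown to be $n^{-s/(2s+2\gamma+1)}$. It can therefore be polynomial although each error is normally distributed. We also find the exact rate for responses with $p>2k+2$ moments, when the covariate error is ordinary smooth of order $\beta>\gamma$ and certain regularity conditions hold. This rate is governed by a complex zero of the joint characteristic function. For one and the same error law it can be faster than the rate with an error-free response, or slower than the rate with independent errors, according to the value of $p$.

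**Keywords:** Deconvolution, dependent measurement errors, conditional moments, minimax rates, $\alpha$-mixing, complex zeros.

## 1 Introduction

Consider a strictly stationary sequence $\{(X_i,Y_i)\}$, $i\ge1$, of pairs of real random variables, which is seen only through

$$Z_i=Y_i+\eta_i,\qquad S_i=X_i+\epsilon_i. \tag{1}$$

The error sequence is independent of the latent one, and the law of the pair $(\epsilon,\eta)$ is known. Given an integer $k\ge1$, we wish to estimate $m(k;x)=E(Y^k\mid X=x)$ at a fixed point, which we take to be $x=0$.

[Ioannides and Alevizos, n.d.] studied this problem by integrating a deconvolution estimator of the conditional density. They allow both errors to be dependent over time, but require $\epsilon$ and $\eta$ to be independent of each other. Their motivating example is household income and expenditure, and reporting errors in such data are often related. [De Nadai and Lewbel, 2016] identify conditional moments under correlated errors with the help of instruments, and propose a sieve estimator. We ask what dependence between the two errors does to the best possible rate of convergence.

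Write $\delta_n(s,\beta)=n^{-s/(2s+2\beta+1)}$. With an error-free response, the optimal rate for smoothness $s$ is $\delta_n(s,\beta)$ when $\epsilon$ is ordinary smooth of order $\beta$, and it is logarithmic when $\epsilon$ is normal [Fan and Truong, 1993]. For mixing data see [Fan and Masry, 1992]. An independent response error with enough moments leaves these rates unchanged, since it can be removed from $Z^k$ by a polynomial correction. A dependent response error can change them in either direction.

Put
$$\Phi(t,\tau)=Ee^{it\epsilon+i\tau\eta},\qquad \Phi_\epsilon(t)=\Phi(t,0).$$
Suppose that $\Phi(t,\cdot)$ is of size $|t|^{-\gamma}$ on a complex neighbourhood of $\tau=0$, in the sense of Assumption (A3). The marginal $\Phi_\epsilon$ may be far smaller. This happens, for instance, when $E(\eta\mid\epsilon=u)$ has a jump and the density of $\epsilon$ is smooth and positive. Under the mixing and Hölder conditions (A1) and (A2), we prove the following.

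* If $Y$ has an exponential moment, the minimax rate is $\delta_n(s,\gamma)$. No lower bound on $|\Phi_\epsilon|$ is needed.
* Let $Y$ have $p>2k+2$ moments, and let $\epsilon$ be ordinary smooth of order $\beta=\gamma+\lambda>\gamma$. Under the regularity conditions (A4) and (A5), $\Phi(t,\cdot)$ has one small zero $\tau_0(t)$, with $|\tau_0(t)|\asymp t^{-\lambda}$ and $|\operatorname{Im}\tau_0(t)|\asymp t^{-\mu}$. The minimax rate is
$$\delta_n(s,\gamma)+\delta_n\big(\max\{s,\sigma\},\,\beta+k\lambda\big),\qquad \sigma=\mu\big(p+\tfrac12\big)-\lambda\big(k+\tfrac12\big).$$
* If (A4) holds and the error law is centrally symmetric, the rate is $\delta_n(s,\gamma)$ for all $p>2k+2$, even if $\epsilon$ is supersmooth.

The second formula has three regimes. For large $p$ the response error is a benefit, and the degree of ill-posedness falls from $\beta$ to $\gamma$. For $s\ge\sigma$ that degree rises to $\beta+k\lambda$, so it grows with the order of the moment. In between, the rate does not depend on $s$.

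We now describe the estimator. Let $\Phi_K$ be an even $C^\infty$ function with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Let $K$ be the kernel with Fourier transform $\Phi_K$, and put $K_H(x)=HK(Hx)$. Let $f$ be the density of $X$, and $R_j(x)=f(x)E(Y^j\mid X=x)$ for $j\in\{0,k\}$. Given functions $\ell_j(t,z)$, set

$$W_j(u,z)=\frac1\pi\operatorname{Re}\int_0^\infty e^{itu}\Phi_K(t/H)\ell_j(t,z)\,dt,\qquad \hat R_j=\frac1n\sum_{i=1}^nW_j(S_i,Z_i),\qquad m_n=\frac{\hat R_k}{\max\{\hat R_0,1/L\}}, \tag{2}$$

where $1/L$ is a lower bound for $f(0)$. The errors are removed if

$$\mathcal T\ell_j(t,y):=E\{e^{it\epsilon}\ell_j(t,y+\eta)\}=y^j. \tag{3}$$

The operator $\mathcal T$ multiplies $e^{i\tau z}$ by $\Phi(t,\tau)$. By Cauchy's formula, (3) is therefore solved by

$$Q_j^\varrho(t,z)=\frac{j!\,i^{-j}}{2\pi i}\oint_{|\tau|=\varrho}\frac{e^{i\tau z}}{\tau^{j+1}\Phi(t,\tau)}\,d\tau \tag{4}$$

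for any small circle on which $\Phi(t,\cdot)$ has no zero. If no zero lies inside the circle either, we get the polynomial solution
$$A_j(t,z)=(-i\partial_\tau)^j\{e^{i\tau z}/\Phi(t,\tau)\}\big|_{\tau=0}.$$
A circle enclosing $\tau_0(t)$ gives a solution that is much smaller for moderate $z$, but may grow exponentially in $z$. The tails of $Y$ decide at which frequencies this trade is worthwhile.

Avoiding the zeros of a divisor by moving into the complex domain is classical for convolution equations [Ehrenpreis, 1960]. [Belomestny and Goldenshluger, 2021] use it for univariate density deconvolution, and show that moments of the signal can offset real zeros of the error characteristic function; see also [Hall and Meister, 2007]. In our problem the zero lies in the response frequency, moves with the covariate frequency, and is present although $\Phi_\epsilon$ never vanishes. The multivariate results of [Comte and Lacour, 2013] and [Scricciolo, 2026] concern errors with independent components, or linear images of these. We know of no earlier minimax rate for (1) that reflects the dependence between $\epsilon$ and $\eta$.

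Our results concern the pointwise mean absolute error and a scalar covariate. The tuning of the estimator uses $s$, $p$ and $L$. Jointly normal errors do not satisfy (A3).

Section 2 contains the lemmas, and Section 3 the theorems and examples. The assumptions are collected in the Appendix.

## 2 Some preliminary results

The tails of $Y$ are measured by one of the weights
$$w_p(y)=(1+|y|)^p,\quad p>2k+2,\qquad\text{or}\qquad w_\infty(y)=e^{r|y|},$$
with $r$ as in (A3). For a fixed law of $(\epsilon,\eta)$, let
$$\mathcal M_n(w)=\inf_{\hat m}\sup E|\hat m-m(k;0)|,$$
where the supremum is over all processes satisfying (A1) and (A2). Constants $C,c>0$ depend only on $k,s,p,L$, the error law and the fixed auxiliary functions. Always $j\in\{0,k\}$ and $H\ge1$. Set

$$\|G\|_w=\int\sup_y\frac{|G(x,y)|}{w(y)}\,dx,\qquad V_j(x,y)=\frac1\pi\operatorname{Re}\int_0^\infty e^{itx}\Phi_K(t/H)\{\mathcal T\ell_j(t,y)-y^j\}\,dt .$$

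**Lemma 2.1.** Assume (A1)–(A3). If $\ell_j(t,z)e^{-r|z|}$ is measurable and bounded for $0\le t\le2H$, then
$$E|m_n-m(k;0)|\le C\Big\{H^{-s}+Hn^{-1/2}+\sum_{j\in\{0,k\}}\big(n^{-1/2}\|W_j^2\|_w^{1/2}+\|V_j\|_w\big)\Big\}.$$

*Proof.* Since $f(0)\ge1/L$ and $|m(k;0)|\le L^2$, it suffices to bound $E|\hat R_j-R_j(0)|$. Both weights satisfy $w(y+v)\le w(y)w(v)$. Conditioning on the errors and using (A2)(iii), we get
$$EW_j(S,Z)^2\le L\,Ew(\eta)\,\|W_j^2\|_w,\qquad E|V_j(X,Y)|\le L\|V_j\|_w .$$
By Fubini's theorem,
$$W_j(S_i,Z_i)=K_H(X_i)Y_i^j+V_j(X_i,Y_i)+\xi_i,$$
where, given the latent process, $\xi_i$ is a centred function of $(\epsilon_i,\eta_i)$. Applying (A1)(iii) conditionally gives $E(\sum_i\xi_i)^2\le n(1+2L)EW_j(S,Z)^2$.

All moments of $K$ of positive order vanish, so $|EK_H(X)Y^j-R_j(0)|\le CH^{-s}$. For $q=2+2/k$, the $L^q$ norm of $K_H(X)Y^j$ is at most $CH$, because $|y|^{jq}\le Cw(y)$. The inequality of [Davydov, 1968] bounds the covariance at lag $l$ by $C\alpha(l)^{1-2/q}$ times the square of this norm. As $1-2/q=1/(k+1)$, (A1)(ii) shows that the average of the $K_H(X_i)Y_i^j$ has variance at most $CH^2/n$. ■

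**Lemma 2.2.** Under (A3), radii $\varrho(t)$ can be chosen so that $\ell_j=Q_j^{\varrho(t)}$ gives $V_j=0$ and $\|W_j^2\|_{w_\infty}\le CH^{2\gamma+1}$.

*Proof.* The functions $F_t=(1+t)^\gamma\Phi(t,\cdot)$, $t\ge0$, are uniformly bounded on the disc $|\tau|<r$. By Montel's theorem their closure under locally uniform convergence is compact. By (A3)(ii) it does not contain the zero function.

Each member of the closure is free of zeros on some circle $|\tau|=\varrho\le r/2$, and nearby members are bounded away from zero on the same circle. Compactness yields finitely many radii $\varrho_l\le r/2$ and a Borel partition $(I_l)$ of $[0,\infty)$ such that $|F_t(\tau)|\ge c$ for $t\in I_l$ and $|\tau|=\varrho_l$.

Take $\varrho(t)=\varrho_l$ on $I_l$. Then (3) holds, so $V_j=0$. On these circles $|e^{i\tau z}|^2\le w_\infty(z)$, whence
$$\sup_z\frac{W_j(u,z)^2}{w_\infty(z)}\le C\sum_l\oint_{|\tau|=\varrho_l}\Big|\int_{I_l}e^{itu}\frac{\Phi_K(t/H)}{\Phi(t,\tau)}\,dt\Big|^2|d\tau| .$$
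Integrate in $u$ and apply Plancherel's identity. ■

**Lemma 2.3.** Assume (A3) and (A4).

(i) There are $\varrho\in(0,r/2]$ and $t_0\ge1$ such that, for $t\ge t_0$ and $|\tau|\le\varrho$,
$$\Phi(t,\tau)=(\tau-\tau_0(t))U(t,\tau),\qquad |U(t,\tau)|\asymp t^{-\gamma},$$
with $U$ holomorphic in $\tau$. Moreover $0\ne\tau_0(t)\to0$. If $(\epsilon,\eta)$ and $(-\epsilon,-\eta)$ have the same law, $\tau_0(t)$ is real.

(ii) Assume also (A5)(i) and (ii), and put $\theta=ic_0/c_1$. Then
$$t^\lambda\tau_0(t)\to\theta,\qquad t^{\lambda+2}\tau_0''(t)\to\lambda(\lambda+1)\theta .$$
For $\nu\le3$ and each $l$, we have $\tau_0^{(\nu)}=O(t^{-\lambda-\nu})$ and $\partial_t^\nu\partial_\tau^lU=O(t^{-\gamma-\nu})$, uniformly in $|\tau|\le\varrho$.

*Proof.* (i) The function $F=t^\gamma\Phi(t,\cdot)$ is bounded on $|\tau|\le r$, with $F(0)\to0$ and $|F'(0)|\ge c$ for large $t$. Choose $\varrho$ so that $|F'(\tau)-F'(0)|\le|F'(0)|/2$ on $|\tau|\le\varrho$. Rouché's theorem, comparing $F$ with $F'(0)\tau$, gives exactly one zero $\tau_0$ in this disc. Then
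$$t^\gamma U(t,\tau)=\int_0^1F'(\tau_0+v(\tau-\tau_0))\,dv$$
lies within $|F'(0)|/2$ of $F'(0)$, and $\tau_0=-\Phi_\epsilon(t)/U(t,0)$. In the symmetric case $\Phi(t,\bar\tau)=\overline{\Phi(t,\tau)}$, so the unique zero is real.

(ii) We have $t^\gamma U(t,0)\to ic_1$, which gives the first limit. By the implicit function theorem $\tau_0$ is $C^3$. By Cauchy's estimates,
$$|\partial_t^\nu\Phi(t,\tau_0)|\le|\Phi_\epsilon^{(\nu)}(t)|+C|\tau_0|t^{-\gamma-\nu}\le Ct^{-\beta-\nu}.$$
Differentiate $\Phi(t,\tau_0(t))=0$ a total of $\nu$ times. By induction, every term other than $\partial_\tau\Phi\cdot\tau_0^{(\nu)}$ is $O(t^{-\gamma-\lambda-\nu})$. This bounds $\tau_0^{(\nu)}$.

The functions $v\mapsto D^\lambda\tau_0(Dv)$ are thus bounded in $C^3[1,2]$, and tend to $\theta v^{-\lambda}$ as $D\to\infty$. By the Arzelà–Ascoli theorem they converge in $C^2$, which gives the second limit. The bounds on $U$ follow from
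$$U(t,\tau)=\frac1{2\pi i}\oint_{|\zeta|=r}\frac{\Phi(t,\zeta)}{(\zeta-\tau_0)(\zeta-\tau)}\,d\zeta .\qquad\blacksquare$$

Write $\tau_0=a+ib$. Fix an integer $N>p$, and enlarge $t_0$ so that $(N+1)|\tau_0(t)|\le\varrho/2$ for $t\ge t_0$. The residue theorem gives

$$Q_j^\varrho(t,z)=A_j(t,z)+d_j(t)e^{i\tau_0z},\qquad d_j(t)=\frac{j!\,i^{-j}}{\tau_0^{j+1}U(t,\tau_0)}. \tag{5}$$

With polynomial tails the exponential in (5) need not be integrable. We replace it by a bounded function with the same first $N$ derivatives at $z=0$. Let $\omega_0,\dots,\omega_N$ be the Lagrange weights for which $\sum_l\omega_lP(l)=P(i)$ for all polynomials $P$ of degree at most $N$. For a threshold $T\ge t_0$, define

$$\tilde e(t,z)=\sum_{l=0}^N\omega_le^{i(a+lb)z},\qquad \ell_j(t,z)=A_j(t,z)+\{1-\Phi_K(t/T)\}\,d_j(t)\,\tilde e(t,z). \tag{6}$$

**Lemma 2.4.** Under (A3) and (A4), the choice (6) satisfies
$$\|W_j^2\|_{w_p}\le C\Big(H^{2\gamma+1}+\int_0^{2T}|A_j(t)|^2dt\Big),$$
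where $|A_j(t)|$ is the largest modulus of a coefficient of $A_j(t,\cdot)$. The integral is finite. Under (A5) it is at most $CT^{2\beta+2k\lambda+1}$.

*Proof.* For $t\ge t_0$ put $B_j=A_j+d_j\tilde e$. By (5) and the choice of the $\omega_l$, the $z$-derivatives of $B_j$ at 0 of order at most $j$ equal those of $Q_j^\varrho$. They are $O(t^\gamma)$, because $|\Phi|\ge ct^{-\gamma}$ on $|\tau|=\varrho$. Also $\partial_z^{j+1}A_j=0$, so for every real $z$
$$|\partial_z^{j+1}B_j(t,z)|\le C|d_j|\,|\tau_0|^{j+1}\le Ct^\gamma .$$
Now $\ell_j=\Phi_K(t/T)A_j+\{1-\Phi_K(t/T)\}B_j$. Hence $|\partial_z^l\ell_j(t,0)|$ for $l\le j$, and $\sup_z|\partial_z^{j+1}\ell_j(t,z)|$, are all bounded by
$$\Pi(t)=C(1+t)^\gamma+C|A_j(t)|\mathbf 1\{t\le2T\}.$$
Taylor's formula in $z$ and the Cauchy–Schwarz inequality give
$$\sup_z\frac{W_j(u,z)^2}{w_p(z)}\le C\sum_{l\le j}|\partial_z^lW_j(u,0)|^2+C\int|\partial_z^{j+1}W_j(u,v)|^2(1+|v|)^{2j+1-p}\,dv .$$
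Integrate in $u$. Since $p>2j+2$, Plancherel's identity bounds the result by $C\int_0^{2H}\Pi(t)^2dt$.

On compact sets $|A_j(t)|$ is bounded, since $\Phi_\epsilon$ has no zero. For $t\ge t_0$, Cauchy's estimates on $|\tau|=|\tau_0|/2$ give $|A_j(t)|\le Ct^\gamma|\tau_0|^{-j-1}$. Under (A5) this is at most $Ct^{\beta+k\lambda}$. ■

In the next two lemmas $\mu$ is finite. If (A5) holds with $\mu=\infty$, they apply with any finite $\mu>\lambda$, because their proofs use only upper bounds on $b$ and its derivatives. We enlarge $t_0$ as needed, and write
$$\Lambda_\lambda=1+|y|D^{-\lambda},\qquad\Lambda_\mu=1+|y|D^{-\mu}.$$
For $D\ge1$ we have $\Lambda_\lambda\le D^{\mu-\lambda}\Lambda_\mu$.

**Lemma 2.5.** Assume (A3)–(A5). Let $D\ge t_0$, and let $g\in C^2$ be supported in $[D,4D]$, with $|g^{(\nu)}|\le GD^{-\nu}$ for $\nu\le2$. Then, for all real $x,y$,
$$\Big|\int e^{i(tx+a(t)y)}g(t)\,dt\Big|\le CGD\Big(\frac{\Lambda_\mu}{\Lambda_\lambda}\Big)^{1/2}\Big(1+\frac{D|x|}{\Lambda_\lambda}\Big)^{-2}.$$

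*Proof.* Let $\Psi(t)=tx+a(t)y$. Suppose first that $D|x|>C_1\Lambda_\lambda$, with $C_1$ large. Then $|\Psi'|\ge|x|/2$, and $|\Psi^{(\nu)}|\le C|x|D^{1-\nu}$ for $\nu=2,3$. Two integrations by parts give the bound $CGD(D|x|)^{-2}$, which suffices.

Now let $D|x|\le C_1\Lambda_\lambda$. If $\mu=\lambda$ or $\Lambda_\lambda\le2$, the trivial bound $3GD$ suffices. Otherwise $\theta$ is real, and Lemma 2.3(ii) gives $|\Psi''|\ge c\Lambda_\lambda D^{-2}$. Van der Corput's lemma [Stein, 1993, Chapter VIII, §1.2] bounds the integral by
$$C(\min|\Psi''|)^{-1/2}(\|g\|_\infty+\|g'\|_1)\le CGD\Lambda_\lambda^{-1/2}.\qquad\blacksquare$$

**Lemma 2.6.** Assume (A3) and (A4), and use (6). Then $V_j=0$ if $T\ge2H$, or if $b\equiv0$. Under (A5), $\|V_j\|_{w_p}\le CT^{-\sigma}$.

*Proof.* Since $A_j$ solves (3), and $a+lb-\tau_0=(l-i)b$,
$$\mathcal T\ell_j(t,y)-y^j=\{1-\Phi_K(t/T)\}\,d_j\,b\,e^{iay}\,\Xi(t,y),$$
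where
$$\Xi(t,y)=\sum_{l=0}^N\omega_l(l-i)F(l),\qquad F(v)=U(t,a+vb)e^{ivby}.$$
This proves the first assertion.

Assume (A5), and put $\xi=(1+|y|)t^{-\mu}$. For $0\le v\le N$ and $\nu\le2$, Lemma 2.3(ii) and (A5)(iii) give
$$|\partial_t^\nu F|\le Ct^{-\gamma-\nu}(1+\xi)^2,\qquad|\partial_t^\nu\partial_v^NF|\le Ct^{-\gamma-\nu}(1+\xi)^2\xi^N .$$
The weights $\omega_l(l-i)$ annihilate polynomials of degree less than $N$. Taylor's formula in $v$ therefore yields
$$|\partial_t^\nu\Xi|\le Ct^{-\gamma-\nu}(1+\xi)^2\min(1,\xi)^N .$$
Also $|(d_jb)^{(\nu)}|\le Ct^{\gamma+(k+1)\lambda-\mu-\nu}$.

Decompose
$$1-\Phi_K(t/T)=\sum_D\{\Phi_K(t/2D)-\Phi_K(t/D)\},\qquad D=T,2T,4T,\dots,$$
and let $V_{j,D}$ be the corresponding parts of $V_j$. On the range $2^l\le1+|y|<2^{l+1}$ put $\xi_l=2^lD^{-\mu}$. Lemma 2.5 applies there with
$$G=CD^{(k+1)\lambda-\mu}(1+\xi_l)^2\min(1,\xi_l)^N .$$
On this range $\Lambda_\lambda$ varies by a bounded factor, and $\Lambda_\mu\asymp1+\xi_l$. So the integral in $x$ of the supremum of $|V_{j,D}|$ over the range is at most
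$$CG(\Lambda_\mu\Lambda_\lambda)^{1/2}\le CG\,D^{(\mu-\lambda)/2}(1+\xi_l).$$
Multiply by $2^{-lp}=D^{-\mu p}\xi_l^{-p}$ and sum over $l\ge0$. Since $3<p<N$,
$$\|V_{j,D}\|_{w_p}\le CD^{-\sigma}\sum_l\xi_l^{-p}(1+\xi_l)^3\min(1,\xi_l)^N\le CD^{-\sigma}.$$
Finally $\sigma\ge\lambda(p-k)>0$, so we may sum over $D$. ■

The last lemma gives the lower bounds. In part (ii), the perturbation has a Fourier transform with a pole at $\tau_0(t)$. The errors cancel the pole, and so hide a long tail in $Y$. Put $\bar s=\max\{s,\sigma\}$.

**Lemma 2.7.** Let $L$ and $n$ be sufficiently large.

(i) Under (A3), $\mathcal M_n(w)\ge c\,\delta_n(s,\gamma)$ for $w=w_\infty$ and for $w=w_p$.

(ii) Under (A3)–(A5) with $\mu<\infty$, $\mathcal M_n(w_p)\ge c\,\delta_n(\bar s,\beta+k\lambda)$.

*Proof.* We compare two models, each with i.i.d. latent pairs and i.i.d. error pairs, so that (A1) holds. Fix a $C^\infty$ probability density $\psi$ supported in $[1,4]$, and let $\psi_D(t)=D^{-1}\psi(t/D)$ with $D$ large. Put
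$$\Delta(x,y)=\delta\int\psi_D(t)e^{-itx}h_t(y)\,dt .$$
Below, $c_*$ is a small constant.

In case (i), take $\delta=c_*D^{-s}$. Let $h_t=h$ be a fixed bounded real function supported in $[-1,1]$, whose moments of order less than $k$ vanish and whose $k$th moment is 1.

In case (ii), take $\delta=c_*D^{-\bar s}$. The sign $\varsigma=-\operatorname{sign}b(t)$ is constant for large $t$. Let
$$h_t(y)=\varsigma\,\frac{(i\tau_0)^{k+1}}{k!}\,e^{-i\tau_0y}\,\mathbf 1\{\varsigma y>0\}.$$
Direct integration gives

$$\int y^lh_t(y)\,dy=\frac{l!}{k!}(i\tau_0)^{k-l},\qquad\hat h_t(\tau):=\int e^{i\tau y}h_t(y)\,dy=\frac{i\,(i\tau_0)^{k+1}}{k!\,(\tau-\tau_0)}. \tag{7}$$

*Step 1: an envelope.* Let $g_0$ be the probability density proportional to $(1+x^2)^{-1}e^{-2r|y|}$. In case (i), $|\Delta|\le g_0/2$ for large $D$, and we put $\mathcal E=0$.

In case (ii), $|e^{-i\tau_0y}|\le e^{-c|y|D^{-\mu}}$ on the support of $h_t$, for $t\in[D,4D]$. Apply Lemma 2.5 at $(-x,-y)$, with
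$$G=C\delta D^{-1-(k+1)\lambda}\Lambda_\mu^2e^{-c|y|D^{-\mu}}.$$
Use $\Lambda_\lambda\le D^{\mu-\lambda}\Lambda_\mu$, and absorb the powers of $\Lambda_\mu$ into the exponential. We obtain
$$|\Delta(x,y)|\le\mathcal E(x,y):=\frac{e_D(y)}{1+(x/D^{\mu-\lambda})^2},\qquad e_D(y)=C\delta D^{-(k+1)\lambda}\Lambda_\lambda^{-1/2}e^{-c|y|D^{-\mu}}.$$
Since $\Lambda_\lambda^{-1/2}\le D^{\lambda/2}|y|^{-1/2}$,
$$\int w_p(y)e_D(y)\,dy\le C\delta D^\sigma\le Cc_*,\qquad\iint\mathcal E\le C\delta D^{\sigma-\mu p+\mu-\lambda}\le Cc_* .$$
Choose $c_*$ so that both quantities are at most $1/4$.

*Step 2: the two models.* Let $\varphi$ be the standard normal density. Define $g_\pm$ by convolving
$$\Big(1-\iint\mathcal E\Big)g_0+\mathcal E\pm\operatorname{Re}\Delta$$
with $\varphi$ in the variable $y$. The displayed function is at least $g_0/4$. Also $\iint\Delta=0$, because $\psi_D(0)=0$. So $g_\pm$ are probability densities. By Step 1 they satisfy (A2)(i) and (iii) for large $L$.

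The terms $g_0$ and $\mathcal E$ contribute functions of bounded Hölder norm to $R_0$ and $R_k$. The contribution of $\Delta$ to $R_j$ is
$$\pm\,\delta\operatorname{Re}\int\psi_D(t)e^{-itx}n_j(t)\,dt,\qquad n_j(t)=\int y^j(h_t*\varphi)(y)\,dy .$$
In both cases $n_k\to1$ and $n_0\to0$ uniformly on $[D,4D]$ as $D\to\infty$; in case (ii) this follows from (7). The $l$th derivative of this contribution is $O(\delta D^l)$, so its Hölder norm is $O(\delta D^s)=O(1)$. Thus (A2)(ii) holds for large $L$.

Between the two models, $R_k(0)$ differs by $(2+o(1))\delta$, while $f(0)$ differs by $o(\delta)$. Hence $m(k;0)$ differs by at least $c\delta$.

*Step 3: the divergence.* Let $q_\pm$ be the densities of $(S,Z)$. By restricting the added noise to a compact set of positive probability, we see that
$$q_\pm(u,z)\ge c(1+u^2)^{-1}e^{-2r|z|}.$$
Moreover $q_+-q_-=2\operatorname{Re}\Delta^*$, where $\Delta^*$ has Fourier transform
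$$\widehat{\Delta^*}(t,\tau)=2\pi\delta\,\psi_D(t)\,\hat h_t(\tau)\,e^{-\tau^2/2}\,\Phi(t,\tau).$$
This is holomorphic on a neighbourhood of the strip $|\operatorname{Im}\tau|\le r$; in case (ii) the zero of $\Phi$ cancels the pole in (7). By (A3)(i) it decays rapidly as $|\operatorname{Re}\tau|\to\infty$. Shifting the line of integration and using Plancherel's identity, we get
$$\int\frac{(q_+-q_-)^2}{q_-}\le C\iint(1+u^2)e^{2r|z|}|\Delta^*|^2\le C\sum_\pm\int\!\!\int_{\operatorname{Im}\tau=\pm r}\big(|\widehat{\Delta^*}|^2+|\partial_t\widehat{\Delta^*}|^2\big)\,|d\tau|\,dt .$$
On these two lines, $|\hat h_t|+|\partial_t\hat h_t|$ is $O(1)$ in case (i) and $O(D^{-(k+1)\lambda})$ in case (ii). By (A3)(i), and since $\gamma+(k+1)\lambda=\beta+k\lambda$, the divergence is at most
$$C\delta^2D^{-1-2\gamma}\quad\text{in case (i)},\qquad C\delta^2D^{-1-2(\beta+k\lambda)}\quad\text{in case (ii)}.$$
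Take $D=n^{1/(2s+2\gamma+1)}$ and $D=n^{1/(2\bar s+2\beta+2k\lambda+1)}$, respectively. The $\chi^2$ divergence between the laws of the two samples is then bounded. By the two-point inequality [Tsybakov, 2009, Theorem 2.2], every estimator errs by at least half the separation, with probability bounded away from zero, in one of the two models. ■

## 3 Main Results

In both theorems $L$ is fixed and sufficiently large, and $n\to\infty$. The upper bounds are attained by the estimator (2), and the lower bounds already hold for independent observations.

### 3.1 Theorem

*Under Assumption (A3), the minimax risk over the processes satisfying (A1) and (A2) with $w=w_\infty$ obeys*
$$\mathcal M_n(w_\infty)\asymp n^{-s/(2s+2\gamma+1)}.$$

*Proof:* Apply Lemmas 2.1 and 2.2 with $H=n^{1/(2s+2\gamma+1)}$, noting that $H\le H^{\gamma+1/2}$. Lemma 2.7(i) gives the lower bound. ■

### 3.2 Theorem

*Let $p>2k+2$, assume (A3) and (A4), and consider the processes satisfying (A1) and (A2) with $w=w_p$.*

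*(i) Suppose that (A5) holds with $\mu<\infty$. Put $\lambda=\beta-\gamma$ and $\bar s=\max\{s,\ \mu(p+\frac12)-\lambda(k+\frac12)\}$. Then*
$$\mathcal M_n(w_p)\asymp n^{-s/(2s+2\gamma+1)}+n^{-\bar s/(2\bar s+2\beta+2k\lambda+1)}.$$

*(ii) Suppose that (A5) holds with $\mu=\infty$, or that $(\epsilon,\eta)$ and $(-\epsilon,-\eta)$ have the same law. Then*
$$\mathcal M_n(w_p)\asymp n^{-s/(2s+2\gamma+1)}.$$

*Proof:* The lower bounds are in Lemma 2.7.

For (i), let $\delta$ be the asserted rate, and use (6) with $H=\delta^{-1/s}$ and $T=2\delta^{-1/\bar s}$. If $\sigma\le s$, then $T=2H$ and $V_j=0$. Otherwise Lemma 2.6 gives $\|V_j\|_{w_p}\le C\delta$. By Lemmas 2.1 and 2.4 the risk is at most
$$C\big\{\delta+n^{-1/2}H^{\gamma+1/2}+n^{-1/2}T^{\beta+k\lambda+1/2}\big\}.$$
The second term is $O(\delta)$ because $\delta\ge\delta_n(s,\gamma)$. The third is $O(\delta)$ because $\delta\ge\delta_n(\bar s,\beta+k\lambda)$.

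If $\mu=\infty$, run the same argument with a finite $\mu$ so large that the second term of the rate is smaller than the first. In the symmetric case $b\equiv0$ by Lemma 2.3(i), so $V_j=0$. Take $T=t_0$ and $H=n^{1/(2s+2\gamma+1)}$ in Lemmas 2.1 and 2.4. ■

### 3.3 Examples

Let $g$ be the normal or the Laplace density, and let $\kappa$ be bounded with $\int\kappa g=0$. For $0<\vartheta\le1/\sup|\kappa|$, give $(\epsilon,\eta)$ the density
$$g(u)\varphi(v)\{1+\vartheta\,\kappa(u)\operatorname{sign}v\}.$$
The marginals are $g$ and $\varphi$, whatever $\kappa$ and $\vartheta$ are. With $I(\tau)=\int_0^\tau e^{v^2/2}dv$,

$$\Phi(t,\tau)=e^{-\tau^2/2}\Big\{\hat g(t)+i\vartheta\sqrt{2/\pi}\;\widehat{\kappa g}(t)\,I(\tau)\Big\}. \tag{8}$$

The functions $e^{-\tau^2/2}$ and $e^{-\tau^2/2}I(\tau)$ are bounded in horizontal strips, and $E\eta e^{it\epsilon}=\vartheta\sqrt{2/\pi}\,\widehat{\kappa g}(t)$. The assumptions can therefore be read off from $\hat g$ and $\widehat{\kappa g}$.

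As a benchmark, take $g(u)=e^{-|u|}/2$, and let $\eta$ be independent of $\epsilon$, either normal or zero. Then (A3) holds with $\gamma=2$, and $A_j$ is $1+t^2$ times a fixed polynomial. Lemma 2.1 with $\ell_j=A_j$, and Lemma 2.7(i), give the rate $n^{-s/(2s+5)}$ for both weights.

**(a) Two normal errors.** Take $g=\varphi$ and $\kappa(u)=\operatorname{sign}u$. Then
$$\widehat{\kappa g}(t)=i\sqrt{2/\pi}\,e^{-t^2/2}I(t)\sim i\sqrt{2/\pi}\;t^{-1},$$
and its derivative is $O(t^{-2})$. So (A3) and (A4) hold with $\gamma=1$, and the law is centrally symmetric. For every $p>2k+2$ the minimax rate is $n^{-s/(2s+3)}$. This holds however small $\vartheta>0$ is, although with an error-free response the rate is logarithmic.

**(b) Uncorrelated errors that can help or harm.** Take $g$ Laplace and $\kappa(u)=|u|^{1/2}e^{-|u|}-c'$, with $c'=2^{-3/2}\Gamma(3/2)$. As $\kappa$ is even, $E\epsilon\eta=0$. Here
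$$\widehat{\kappa g}(t)=\Gamma(3/2)\operatorname{Re}(2-it)^{-3/2}-\frac{c'}{1+t^2}.$$
Thus $\beta=2$, $\gamma=3/2$, and $c_0/c_1$ is real, so $\mu=\lambda=1/2$. For the regression function ($k=1$) with $s=2$, Theorem 3.2 gives
$$\mathcal M_n(w_p)\asymp\begin{cases}n^{-1/5},&4<p\le5,\\ n^{-(p-1)/(2p+10)},&5\le p\le7,\\ n^{-1/4},&p\ge7.\end{cases}$$
The benchmark is $n^{-2/9}$. The same error law is therefore harmful when $p<29/5$ and beneficial when $p>29/5$.

**(c) A zero tangent to the real axis.** Take $g$ Laplace and $\kappa(u)=\operatorname{sign}u+e^{-|u|}-\frac12$. Then
$$\widehat{\kappa g}(t)/\hat g(t)=it+\frac{3t^2}{8+2t^2}.$$
By (8), $\tau_0$ is a convergent power series in $1/t$, beginning
$$\tau_0(t)=\vartheta^{-1}\sqrt{\pi/2}\,\big(t^{-1}+\tfrac32\,i\,t^{-2}+\cdots\big).$$
So $\gamma=\lambda=1$ and $\mu=2$. The rate is $n^{-s/(2s+3)}+n^{-\bar s/(2\bar s+2k+5)}$, with $\bar s=\max\{s,\,2p-k+\frac12\}$.

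## 4 Appendix

Assumptions (A1) and (A2) define the class of processes. Assumptions (A3)–(A5) concern only the known law of $(\epsilon,\eta)$.

**Assumption (A1)**

(i) The sequences $\{(X_i,Y_i)\}$ and $\{(\epsilon_i,\eta_i)\}$ are strictly stationary and independent of one another.

(ii) The strong mixing coefficients of $\{(X_i,Y_i)\}$ satisfy $\sum_{l\ge1}\alpha(l)^{1/(k+1)}\le L$.

(iii) The maximal correlations $\rho(l)$ between $(\epsilon_1,\eta_1)$ and $(\epsilon_{1+l},\eta_{1+l})$ satisfy $\sum_{l\ge1}\rho(l)\le L$. Errors that are independent over time are a special case.

**Assumption (A2)**

(i) $X$ has a density $f$, and $f(0)\ge1/L$.

(ii) $R_0=f$ and $R_k$ have Hölder norm of order $s>0$ at most $L$. That is, their derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, and the last of these is Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

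(iii) $f(x)E\{w(Y)\mid X=x\}\le L$ for almost all $x$.

**Assumption (A3)**

There are $r>0$ and $\gamma\ge1/2$ such that $E(1+|\epsilon|^3)e^{2r|\eta|}<\infty$ and the following hold for all real $t$.

(i) $|\Phi(t,\tau)|+|\partial_t\Phi(t,\tau)|\le C(1+|t|)^{-\gamma}(1+|\tau|)^C$ whenever $|\operatorname{Im}\tau|\le r$.

(ii) For some fixed integer $J$, $\ \max_{0\le l\le J}|E\eta^le^{it\epsilon}|\ge c(1+|t|)^{-\gamma}$.

These conditions remain valid if $r$ is decreased.

**Assumption (A4)**

$\Phi_\epsilon$ has no real zero, $t^\gamma\Phi_\epsilon(t)\to0$ as $t\to\infty$, and (A3)(ii) holds with $J=1$.

**Assumption (A5)**

For some $\beta>\gamma$, with $\lambda=\beta-\gamma$, the following hold as $t\to+\infty$.

(i) $t^\beta\Phi_\epsilon(t)\to c_0\ne0$ and $t^\gamma E\eta e^{it\epsilon}\to c_1\ne0$.

(ii) For $\nu\le3$, $\ \Phi_\epsilon^{(\nu)}(t)=O(t^{-\beta-\nu})$ and $\sup_{|\tau|\le r}|\partial_t^\nu\Phi(t,\tau)|=O(t^{-\gamma-\nu})$.

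(iii) Let $b=\operatorname{Im}\tau_0$, with $\tau_0$ as in Lemma 2.3. Either there is a finite $\mu\ge\lambda$ with $|b(t)|\asymp t^{-\mu}$ and $b^{(\nu)}(t)=O(t^{-\mu-\nu})$ for $\nu=1,2$; or $b,b',b''$ decay faster than every power of $t$, in which case we put $\mu=\infty$.

If $\operatorname{Re}(c_0/c_1)\ne0$, Lemma 2.3(ii) shows that (iii) follows from (i) and (ii), with $\mu=\lambda$.

## References

[Belomestny and Goldenshluger, 2021] D. Belomestny and A. Goldenshluger. Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.*, pages 615–649, 2021.

[Comte and Lacour, 2013] F. Comte and C. Lacour. Anisotropic adaptive kernel deconvolution. *Ann. Inst. H. Poincaré Probab. Statist.*, pages 569–609, 2013.

[Davydov, 1968] Yu.A. Davydov. Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.*, pages 691–696, 1968.

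[De Nadai and Lewbel, 2016] M. De Nadai and A. Lewbel. Nonparametric errors in variables models with measurement errors on both sides of the equation. *J. Econometrics*, pages 19–32, 2016.

[Ehrenpreis, 1960] L. Ehrenpreis. Solution of some problems of division, IV. *Amer. J. Math.*, pages 522–588, 1960.

[Fan and Masry, 1992] J. Fan and E. Masry. Multivariate regression estimation with errors-in-variables: asymptotic normality for mixing processes. *J. Multivariate Anal.*, pages 237–271, 1992.

[Fan and Truong, 1993] J. Fan and Y.K. Truong. Nonparametric regression with errors in variables. *Ann. Statist.*, pages 1900–1925, 1993.

[Hall and Meister, 2007] P. Hall and A. Meister. A ridge-parameter approach to deconvolution. *Ann. Statist.*, pages 1535–1558, 2007.

[Ioannides and Alevizos, n.d.] D. Ioannides and P. Alevizos. Nonparametric regression in time series with errors-in-variables. University of Macedonia and University of Patras.

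[Scricciolo, 2026] C. Scricciolo. Adaptive minimax multivariate $L^1$-deconvolution: harmonic-mean rates under noise filtering, and a 1-Wasserstein equivalence. arXiv:2610.11760, 2026.

[Stein, 1993] E.M. Stein. *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals.* Princeton University Press, 1993.

[Tsybakov, 2009] A.B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, New York, 2009.
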